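\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\op}{\mathrm{op}}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Embedding Dimension of Hyperlinks Generated by Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hyperlink is \emph{generated by links} if it is a fixed Boolean function of the pairwise links inside its tuple; triangles and connected triples are examples. Hyperlink regression predicts it from a multilinear product of $K$-dimensional feature vectors. We determine how large $K$ must be when the links are thresholded inner products of random unit vectors in $\R^p$, so that $p+1$ features reproduce the links exactly. The feature map may be any measurable function. If the Boolean function is a parity, polynomially many features suffice. For every other function we prove that
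(R-1) the least dimension attaining logistic risk $e^{-\ell}$ is $(2p/\ell)^{\Theta(\ell)}$, for all $\ell$ between a constant and $p$, and
(R-2) prediction without error needs dimension $e^{\Omega(p)}$, and some networks on $n$ nodes need dimension $n^{\Omega(1)}$ for their hyperlinks although $n^{o(1)}$ suffices for their links.
The proof averages the similarity over rotations and then applies the area bound for amoebas of plane curves. It also shows that the unbounded-error communication class $\mathsf{UPP}^{cc}$ is not closed under intersection.
\end{abstract}

\section{Introduction}

Graph embedding assigns a $K$-dimensional feature vector to each node of a network and predicts a link from the inner product of two such vectors. Much is known about its expressive power. With neural networks as feature maps, the inner product approximates positive definite similarities~\cite{OHS}, and its shifted and weighted versions approximate wider classes~\cite{OKS,KOFS}. When the inner product is passed through a sigmoid, many networks are reproduced exactly with a small $K$~\cite{CMST}.

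Okuno and Shimodaira~\cite{OS} extended graph embedding to tuples of $U$ nodes. Their Bregman hyperlink regression (BHLR) fits a similarity function by minimizing a Bregman divergence, and it is consistent when the model is correctly specified. In their experiments with $U=3$, the similarity is the sigmoid of a multilinear product of feature vectors. The hyperlinks there are computed from an ordinary graph, as its connected triples or its triangles. They end by asking for expressive similarities for tuples, and suggest that the results for $U=2$ carry over.

Universal approximation does not settle this issue, since it places no bound on $K$. Two questions remain.

The first question is whether a low-dimensional embedding of the links yields a low-dimensional embedding of the hyperlinks. The hyperlinks contain no information beyond the links, so one may hope that $K$ grows only polynomially.

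The second question is how fast the best attainable loss decreases with $K$. Bounds from linear approximation theory do not answer it. The features are unbounded and the sigmoid saturates, so the model can fit a discontinuous function, such as the link itself, with few features.

We answer both questions for the threshold graph on the sphere. The answer to the first is negative for every rule except parity, and the gap is exponential. For the second, we give upper and lower bounds on $\log K$ that agree up to a constant factor.

\subsection{Contribution}

\begin{enumerate}
\item In Sections~\ref{sec:lower} and~\ref{sec:upper}, we prove \textbf{(R-1) the trade-off between dimension and risk}. The lower bound holds for arbitrary measurable features, and for every Bregman divergence with its canonical link. In particular, the risk stays bounded away from zero when $K$ is polynomial in $p$. For the logistic loss, polynomial features attain the bound.
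\item In Sections~\ref{sec:lower} and~\ref{sec:finite}, we prove \textbf{(R-2) lower bounds for exact prediction}. They do not depend on the loss, and they cover tensor factorization, where each node has a free feature vector.
\item In Section~\ref{sec:finite}, we obtain two problems on $N$ bits with unbounded-error communication cost $O(\log N)$ whose conjunction has cost $\Omega(\sqrt N\log N)$. The strongest earlier bound known to us is $\Omega(\log^2N)$~\cite{BMT}.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:bregman} fixes the loss functions, and Section~\ref{sec:setting} the model. Section~\ref{sec:related} describes related works. The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} lists what remains open. Proofs are given in Appendix~\ref{app}.

\section{Bregman Divergence and Canonical Links}
\label{sec:bregman}

Let $\varphi$ be strictly convex on an interval containing $[0,1]$ and differentiable in its interior, and let
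$d_\varphi(w,\mu)=\varphi(w)-\varphi(\mu)-\varphi'(\mu)(w-\mu)$.
A real score $h$ is turned into a prediction $\mu=\eta(h)$ by a link function $\eta$. We call $\eta$ \emph{canonical} if $\varphi'(\eta(h))$ is affine in $h$. Examples are the sigmoid for the logistic loss, the exponential for the Kullback--Leibler divergence, and the identity for the quadratic loss.

Let $w\in\{0,1\}$, $y=2w-1$, and $\kappa=\min\{d_\varphi(0,\frac12),d_\varphi(1,\frac12)\}>0$. Expanding the definition gives
\[
d_\varphi(w,\mu)=d_\varphi(\tfrac12,\mu)+d_\varphi(w,\tfrac12)-\tfrac y2\{\varphi'(\mu)-\varphi'(\tfrac12)\}.
\]
Write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Since $d_\varphi\ge0$, we obtain
\begin{equation}
d_\varphi(w,\eta(h))\ge\kappa\,(1-y\tilde h)_+,\qquad
\tilde h:=\frac{\varphi'(\eta(h))-\varphi'(1/2)}{2\kappa}.
\label{eq:hinge}
\end{equation}
For a canonical link, $\tilde h$ is an affine function of $h$. This is the only property of the loss used in the lower bound.

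\section{Hyperlinks Generated by Links}
\label{sec:setting}

\subsection{Problem Setting}

Fix $U\ge3$ and $\tau\in\R$, and let $p\ge6$. Let $\mathcal E$ be the set of the $M=\binom U2$ pairs in $[U]=\{1,\dots,U\}$.

\begin{itemize}
\item \textbf{Tuple.} $\bs X=(\bs x_1,\dots,\bs x_U)$ consists of independent uniform vectors on the sphere $\mathcal X=\mathbb S^{p-1}$.
\item \textbf{Links.} For $e=\{u,v\}\in\mathcal E$, put $\xi_e=\sqrt p\,\langle\bs x_u,\bs x_v\rangle-\tau$. The link $e$ is present if $\xi_e>0$. The constant $\tau$ controls the density of links. We set $\sgn 0=-1$.
\item \textbf{Hyperlink weight.} A \emph{rule} is a map $g:\{\pm1\}^{\mathcal E}\to\{\pm1\}$ that is invariant under permutations of $[U]$. It defines $y=g((\sgn\xi_e)_{e\in\mathcal E})$ and the weight $w=(1+y)/2$.
\end{itemize}

A rule is a \emph{parity} if it equals $\pm\prod_{e\in\mathcal E'}y_e$ for some $\mathcal E'\subset\mathcal E$. By symmetry, $\mathcal E'$ is then empty or all of $\mathcal E$.

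\begin{ex}[Connected triples and cliques]
For $U=3$, a triple is connected if at least two of its links are present, and it is a triangle if all three are. These are settings (a) and (b) in Section~6.3 of~\cite{OS}. Neither is a parity, and neither is the clique rule for any $U\ge3$.
\end{ex}

\begin{ex}[Balanced triples]
In a network of friendly and hostile relations, a triple is balanced if the product of its three signs is positive. This rule is a parity.
\end{ex}

\subsection{Similarity Functions and Their Rank}

We consider similarities $\eta(h(\bs X))$ with the multilinear score
\begin{equation}
h(\bs X)=\sum_{k=1}^K\lambda_k\prod_{u=1}^Uf_k(\bs x_u),\qquad\lambda_k\in\R,
\label{eq:model}
\end{equation}
where the features $f_k:\mathcal X\to\R$ are measurable. The weights $\lambda_k$ follow~\cite{KOFS}. For odd $U$ they can be absorbed into the features, which gives the model of~\cite{OS}. The \emph{risk}
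\[
R_\varphi(h)=\E\,d_\varphi(w,\eta(h(\bs X)))
\]
is the population version of the BHLR loss. A lower bound on it applies to every fitted model, whatever the sample size, the network architecture and the optimizer.

Our lower bounds cover more than~\eqref{eq:model}. We say that a score has \emph{rank at most $K$} if, for each $I\subset[U]$, it is a sum of $K$ products of a measurable function of $(\bs x_u)_{u\in I}$ and a measurable function of $(\bs x_u)_{u\notin I}$. Table~\ref{table} gives examples.

\begin{table}[htbp]
\centering
\begin{tabular}{l|l}
\hline
Score built from $\bs f:\mathcal X\to\R^K$ & Rank at most\\
\hline
Multilinear product~\eqref{eq:model} & $K$\\
Multilinear product plus bias terms $\sum_ub(\bs x_u)$, as in~\cite{OKS} & $K+2$\\
Sum of inner products $\sum_{u<v}\langle\bs f(\bs x_u),\bs f(\bs x_v)\rangle$ & $K+2$\\
Any multilinear form in $\bs f(\bs x_1),\dots,\bs f(\bs x_U)$ & $K^{\lfloor U/2\rfloor}$\\
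\hline
\end{tabular}
\caption{Scores covered by the lower bounds.}
\label{table}
\end{table}

\section{Related Works}
\label{sec:related}

\subsection{$U=2$}

\begin{itemize}
\item \textbf{Dimension of graph embedding.} Seshadhri et al.~\cite{SSSG} showed that low-dimensional positive semidefinite models cannot produce sparse graphs with many triangles. Chanpuriya et al.~\cite{CMST} removed this obstruction by using indefinite factorizations. These works concern the fit of links, whereas our links are fitted exactly by assumption.
\item \textbf{Sign-rank} is the least rank of a real matrix with a given sign pattern. It governs exact embedding~\cite{BD}, and its binary logarithm equals the unbounded-error communication cost up to an additive constant~\cite{PS}. The class $\mathsf{UPP}^{cc}$ consists of the problems whose cost is polylogarithmic in the input length. Its closure under intersection is posed as a question in~\cite{GPW,BMT}. Bun, Mande and Thaler~\cite{BMT} proved that the conjunction of two matrices of sign-rank $r$ can have sign-rank $r^{\Omega(\log r)}$. This is the closest earlier result.
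\end{itemize}

\subsection{$U\ge3$}

Lee and Wang~\cite{LW} used the sign-rank of tensors for completion, and gave tensors of high rank and low sign-rank. We are not aware of an earlier trade-off between dimension and risk for hyperlinks generated by links.

\subsection{Other Related Works}

Our proofs borrow the following ideas.

\begin{itemize}
\item \textbf{Polynomial threshold functions.} Minsky and Papert~\cite{MP} observed that the corner of a quadrant obstructs sign-representation by polynomials. Sherstov~\cite{Sh1,Sh2} obtained optimal degree bounds for intersections of two halfspaces. These results concern polynomial features. Our upper bound adapts Newman's approximation~\cite{Ne}, as used by Beigel, Reingold and Spielman~\cite{BRS}.
\item \textbf{Rescaling.} Forster~\cite{Fo} bounded sign-rank by rescaling rows and columns, and Razborov and Sherstov~\cite{RS} combined this with a reweighted sign matrix of small operator norm. We need a capped rescaling, so that the loss remains under control.
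\item \textbf{Averaging over rotations.} Daniely~\cite{Da} used spherical harmonics to prove lower bounds for linear approximation of functions of an inner product. Ziegel~\cite{Zi} proved that the smoothness of positive definite functions on a sphere grows with the dimension. Lemma~\ref{lem:smooth} is a quantitative statement of this kind.
\item \textbf{Amoebas.} We use the area bound of Passare and Rullg{\aa}rd~\cite{PR}, and the fact that a polynomial winds like a monomial outside its amoeba~\cite{FPT}.
\end{itemize}

\section{Properties of Multilinear Similarities}
\label{sec:results}

We use the following conditions.
\begin{itemize}
\item[(C-1)] The rule $g$ is not a parity.
\item[(C-2)] The link function $\eta$ is canonical for $\varphi$.
\end{itemize}
The symbols $c$ and $C$ denote positive constants that depend at most on $U$, $\tau$ and $\varphi$, and may change between occurrences. The symbol $D$ denotes a positive integer.

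\subsection{Polynomial Dimension Leaves a Positive Risk}
\label{sec:lower}

We begin with a problem that involves only two links. Let $\Omega=\mathbb S^{q-1}\times\mathbb S^{q-1}$, and let $a=(\bs a_1,\bs a_2)$ and $b=(\bs b_1,\bs b_2)$ be independent and uniform on $\Omega$. Let $\chi:\{\pm1\}^2\to\{\pm1\}$ be a function whose four values have product $-1$, such as the conjunction. Put
\[
A(a,b)=\chi(\sgn\langle\bs a_1,\bs b_1\rangle,\ \sgn\langle\bs a_2,\bs b_2\rangle).
\]
A \emph{kernel of rank at most $K$} is a function $T(a,b)=\langle\bs u(a),\bs v(b)\rangle$ with measurable $\bs u,\bs v:\Omega\to\R^K$.

\begin{prop}
\label{prop}
There are absolute constants $c,C>0$ such that, if $D\le cq$ and $K\le(cq/D)^{D/2}$, then every kernel $T$ of rank at most $K$ satisfies
\[
\E(1-AT)_+\ge e^{-CD}\qquad\text{and}\qquad\P(AT\le0)\ge K^{-1}e^{-CD^2}.
\]
\end{prop}

The proof is in Appendix~\ref{app:prop}. After a rescaling, the conditional mean of $T$ given the two inner products is not too small. Near the origin, it is close to a polynomial $P$ of degree $O(D)$. Outside the amoeba of $P$, the four signs of $P(\pm s,\pm t)$ have product $+1$, so one of them disagrees with $\chi$. The amoeba has area $O(D^2)$ in logarithmic coordinates, so such points occur at scales no smaller than $e^{-O(D)}$.

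Every rule satisfying (C-1) contains this two-link problem, which leads to the main lower bound.

\begin{theo}
\label{theo:lower}
Assume (C-1). There are $c,C>0$ such that, if $D\le cp$ and $K\le(cp/D)^{D/2}$, then every score $h$ of rank at most $K$ satisfies the following.
\begin{enumerate}
\item[(i)] Under (C-2), $R_\varphi(h)\ge e^{-CD}$.
\item[(ii)] For every $z\in\R$, $\P(w\ne\bs 1\{h>z\})\ge K^{-1}e^{-CD^2}$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:lower}. With $D$ fixed, (i) shows that the risk cannot tend to zero as $p\to\infty$ if $K$ is polynomial in $p$. With $D=\lfloor cp/2\rfloor$, (ii) shows that prediction without error needs $K\ge e^{\Omega(p)}$.

\subsection{The Lower Bound is Attained}
\label{sec:upper}

In this subsection the loss is logistic and $\eta$ is the sigmoid $\sigma$, so that the risk is $R(h)=\E\log(1+e^{-yh})$.

\begin{theo}
\label{theo:upper}
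There is an integer $C$ such that, for every rule and every $D$, some score~\eqref{eq:model} with polynomial features and $K\le\binom{p+CD}{CD}^U$ has $R(h)\le e^{-D}$. If the rule is a parity, then $K\le(p+1)^{U(U-1)}$ suffices for $yh>0$ almost surely and for arbitrarily small risk.
\end{theo}

The proof is in Appendix~\ref{app:upper}. Let $K(\varepsilon)$ be the least $K$ for which some score~\eqref{eq:model} has $R(h)\le\varepsilon$.

\begin{cor}
\label{cor:rate}
Assume (C-1). There are $c,C,\ell_0>0$ such that
\[
\Big(\frac{2p}{\ell}\Big)^{c\ell}\le K(e^{-\ell})\le\Big(\frac{2p}{\ell}\Big)^{C\ell}\qquad\text{for all }\ell_0\le\ell\le p.
\]
\end{cor}

For the left side, apply Theorem~\ref{theo:lower}(i) with $D=\lfloor\ell\min\{c/2,1/(2C)\}\rfloor$. For the right side, apply Theorem~\ref{theo:upper} with $D=\lceil\ell\rceil$, and use $\binom nk\le(en/k)^k$.

The obstruction disappears if a nonlinearity is applied to each pair before the pairs are combined. For $\lambda>0$, consider the similarity
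\begin{equation}
\mu(\bs X)=\sum_{\bs y\in\{\pm1\}^{\mathcal E}:\,g(\bs y)=1}\ \prod_{e\in\mathcal E}\sigma(\lambda y_e\xi_e).
\label{eq:remedy}
\end{equation}
It uses only the $p$ original features. Its logistic loss is at most $\sum_e\log(1+e^{-\lambda|\xi_e|})$, whose expectation is $O(1/\lambda)$.

\subsection{Free Feature Vectors on a Finite Network Do Not Help}
\label{sec:finite}

On a finite network, tensor factorization chooses a feature vector for each node after seeing all the hyperlinks. The separation persists in this setting.

\begin{theo}
\label{theo:finite}
Assume (C-1). There is $c>0$ such that, if $D\le c\min\{p,\sqrt{\log n}\}$, then there are $n$ data vectors in $\mathcal X$ with the following property. Every score that satisfies $yh>0$ on all tuples of distinct nodes has rank at least
\[
\min\{(cp/D)^{D/2},\ n^{1/5}\}.
\]
\end{theo}

For $p=\lceil e^{\sqrt{\log n}}\rceil$, the links have an exact embedding of dimension $n^{o(1)}$, while the hyperlinks need dimension $n^{\Omega(1)}$. The proof, in Appendix~\ref{app:finite}, also gives the following.

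\begin{cor}
\label{cor:upp}
For all large $N$ and all integers $k$ with $\log_2N\le k\le\sqrt N$, there are two $2^N\times2^N$ sign matrices of sign-rank at most $2^k$ whose entrywise conjunction has sign-rank $2^{\Omega(k\sqrt N)}$. Hence $\mathsf{UPP}^{cc}$ is not closed under intersection.
\end{cor}

\section{Conclusion and future works}
\label{sec:conclusion}

We determined, up to a constant in the exponent, the dimension that multilinear similarities need for hyperlinks generated by threshold links. Parity is the only rule for which a polynomial dimension gives vanishing risk. For the other rules, the pairwise form~\eqref{eq:remedy} is exponentially more economical.

Two cases are not resolved here. First, our lower bound stops growing at $e^{\Omega(p)}$. We do not know whether Theorem~\ref{theo:upper} is sharp for $D\gg p$. In particular, we do not answer the question of~\cite{HHPTZ}, whether the conjunction of two matrices of constant sign-rank has bounded sign-rank. Second, for bounded losses such as the $\beta$-divergence with a sigmoid link, we have only the weaker estimate of Theorem~\ref{theo:lower}(ii).

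\appendix

\section{Proofs}
\label{app}

\subsection{Preliminary for proofs}

Constants in this subsection and the next are absolute. For a square-integrable kernel on a product of probability spaces, let $\|T\|_2$, $\|T\|_{\op}$ and $\|T\|_*$ be the Hilbert--Schmidt, operator and trace norms of its integral operator. We have $\E[\Psi T]\le\|\Psi\|_{\op}\|T\|_*$. If $T$ has rank at most $K$, then $\|T\|_*\le\sqrt K\|T\|_2$.

\begin{lem}[Capped rescaling]
\label{lem:scale}
Let $T$ be a kernel of rank at most $K$ on a product of two finite probability spaces, with no zero entry. There are functions $\alpha,\beta$ with values in $(0,1]$ and $\E\alpha,\E\beta\ge1/2$ such that $T'(a,b)=\alpha(a)T(a,b)\beta(b)$ satisfies
\[
\|T'\|_2\le6\sqrt K\,\E|T'|,\qquad\|T'\|_*\le6K\,\E|T'|.
\]
\end{lem}

\begin{proof}
Discard points of probability zero. Over functions $\alpha,\beta$ with values in $(0,1]$, maximize
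\[
\Phi=4\,\E\log\alpha+4\,\E\log\beta-\log\E[\alpha^2T^2\beta^2].
\]
By Jensen's inequality, $\Phi\le2\E\log\alpha+2\E\log\beta-\E\log T^2$. Thus $\Phi\to-\infty$ if any value of $\alpha$ or $\beta$ tends to zero, and the maximum is attained.

At a maximizer, put $S=T'/\|T'\|_2$ and $m(a)=\E_bS(a,b)^2$. The derivative of $\Phi$ in $\log\alpha(a)$ is $2\P(a)(2-m(a))$. Hence $m(a)\le2$, with equality if $\alpha(a)<1$. Since $\E m=1$, we get $\P(\alpha=1)\ge1/2$. The same statements hold for $\beta$ and for $\E_aS(a,b)^2$.

Let $\{\psi_k\}$ be an orthonormal basis of the span of the functions $S(\cdot,b)$, and put $l(a)=\sum_k\psi_k(a)^2$. Then $\E l\le K$, and the Cauchy--Schwarz inequality gives $S(a,b)^2\le2l(a)$. The set $\{l>4K\}$ has probability at most $1/4$, so it contributes at most $1/2$ to $\E S^2=1$. Outside it, $|S|\le\sqrt{8K}$. Therefore $\E|S|\ge1/(2\sqrt{8K})\ge1/(6\sqrt K)$.
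\end{proof}

On $\Omega\times\Omega$, put $z_i=\langle\bs a_i,\bs b_i\rangle$, $\bs z=(z_1,z_2)$, $|\bs z|=\max_i|z_i|$, and $(s,t)=\sqrt q\,\bs z$. The variables $z_1,z_2$ are independent, with density proportional to $(1-z^2)^{(q-3)/2}$. For $q\ge6$, the density of $s$ is at most $Ce^{-s^2/4}$, and it is at least $c$ on $[-1,1]$. Also, $\E s^{2m}\le(2m-1)!!\le m^m$, so that
\begin{equation}
\E|s|^m\le m^{m/2},\qquad\E|\bs z|^m\le2(m/q)^{m/2}\qquad(m=1,2,\dots).
\label{eq:moments}
\end{equation}
The \emph{profile} of a kernel $T$ is $F(\bs z)=\E[T\mid\bs z]$.

\begin{lem}[Smoothness of profiles]
\label{lem:smooth}
Let $T$ have finite rank and $\|T\|_*\le1$, and let $r$ be an integer with $1\le r\le(q-3)/2$. The profile has a continuous version with $|F|\le1$, which is $C^r$ on $\{|\bs z|\le1/4\}$. Let $F_r$ be its Taylor polynomial at $\bs0$, with the terms of total degree less than $r$. Then
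\[
|F(\bs z)-F_r(\bs z)|\le(16|\bs z|)^r\qquad\text{for }|\bs z|\le1/4.
\]
\end{lem}

\begin{proof}
Let $P_j$ be the Legendre polynomials of $\mathbb S^{q-1}$, normalized by $P_j(1)=1$. We use two classical formulas~\cite[Chapter~2]{AH}. The Funk--Hecke formula says that a spherical harmonic $Y$ of degree $j$ satisfies $\E[Y(\bs b_1)\mid\bs a_1,z_1]=P_j(z_1)Y(\bs a_1)$. Laplace's formula says that
\[
P_j(z)=\E\,\phi(z)^j,\qquad\phi(z)=z+\mathrm iZ\sqrt{1-z^2},
\]
where $Z$ has density proportional to $(1-Z^2)^{(q-4)/2}$ on $[-1,1]$.

Let $\Pi_{jk}$ be the projection of $L^2(\Omega)$ onto products of harmonics of degrees $j$ and $k$. By the first formula, $u(a)v(b)$ has profile $\sum_{j,k}\langle\Pi_{jk}u,\Pi_{jk}v\rangle P_j(z_1)P_k(z_2)$. Applying this to the singular value decomposition of $T$ gives
\[
F(\bs z)=\sum_{j,k}c_{jk}P_j(z_1)P_k(z_2),\qquad\sum_{j,k}|c_{jk}|\le1.
\]
Since $|P_j|\le1$ on $[-1,1]$, this series is continuous and $|F|\le1$.

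For real $|z|\le1/4$, we have $|\phi(z)|^2=1-(1-z^2)(1-Z^2)$, so $|\phi(z)|\le1-\frac{15}{32}(1-Z^2)$. On the complex disc of radius $1/2$ about $0$, we have $|\phi'|\le1+1/\sqrt3<1.6$. Hence $|\phi|\le1$ on the disc of radius $(1-Z^2)/4$ about $z$. For $m\le r$, Cauchy's estimate gives
\[
\frac{|P_j^{(m)}(z)|}{m!}\le4^m\,\E(1-Z^2)^{-m}=4^m\prod_{i=1}^m\frac{q-1-2i}{q-2-2i}\le8^m.
\]
This bound is uniform in $j$, so the series can be differentiated term by term. By Taylor's theorem, the remainder is at most $(r+1)8^r|\bs z|^r\le(16|\bs z|)^r$.
\end{proof}

\begin{lem}[Polynomials in logarithmic coordinates]
\label{lem:poly}
Let $P\ne0$ be a real polynomial in two variables, of total degree less than $r$.
\begin{enumerate}
\item[(a)] Outside a set of $(x,x')\in\R^2$ of area at most $\pi^2r^2/2$, the product of the four numbers $P(\pm e^x,\pm e^{x'})$ is positive.
\item[(b)] Let $\gamma$ be the largest absolute value of a coefficient of $P$. Outside a subset of $[0,1]^2$ of area at most $1/16$, we have $|P(e^x,e^{x'})|\ge\gamma e^{-C_1r}$, where $C_1$ is an absolute constant.
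\end{enumerate}
\end{lem}

\begin{proof}
(a) The amoeba of $P$ is the set of $(\log|s|,\log|t|)$ over the complex zeros of $P$ with $st\neq0$. Passare and Rullg{\aa}rd~\cite{PR} proved that its area is at most $\pi^2$ times the area of the Newton polygon of $P$. This is at most $\pi^2r^2/2$.

Let $(x,x')$ lie outside the amoeba. By the argument principle, the number $m$ of zeros of $P(\cdot,t)$ in the disc $|s|<e^x$ is the same for all $t$ on the circle $|t|=e^{x'}$. For real $t$, the non-real zeros come in conjugate pairs. Thus $P(e^x,t)P(-e^x,t)$ has sign $(-1)^m$, both for $t=e^{x'}$ and for $t=-e^{x'}$.

(b) For every complex $\zeta$,
\[
\int_0^1\log|e^x-\zeta|\,dx\ge\log\max\{1,|\zeta|\}-C.
\]
Indeed, $|e^x-\zeta|\ge|\zeta|/2$ if $|\zeta|\ge2e$, and otherwise we use $|e^x-\zeta|\ge|x-x_0|$ for a suitable $x_0\in[0,1]$. Each coefficient of a univariate polynomial $Q=q_0\prod_i(s-\zeta_i)$ of degree less than $r$ is at most $2^r|q_0|\prod_i\max\{1,|\zeta_i|\}$ in absolute value. So $\int_0^1\log|Q(e^x)|dx$ is at least the logarithm of the absolute value of any coefficient, minus $Cr$.

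Apply this in the first variable, and then to the coefficient of the appropriate power of that variable. We get $\iint\log|P(e^x,e^{x'})|\ge\log\gamma-2Cr$. Also, $\log|P(e^x,e^{x'})|\le\log\gamma+3r$ on $[0,1]^2$. Markov's inequality, applied to the difference of the two sides of this last bound, proves the claim.
\end{proof}

The next lemma is the main step. Put
\[
\delta_0=4(256D/q)^{D/2}.
\]

\begin{lem}[A profile has the wrong sign near the origin]
\label{lem:corner}
Let $D\le q/256$. Let $T\ne0$ be a square-integrable kernel of finite rank whose profile satisfies $\E|F|\ge\delta_0\|T\|_*$. Then
\[
\P\big(|s|\le1,\ |t|\le1,\ AF\le-e^{-CD^2}\E|F|\big)\ge e^{-CD}.
\]
Consequently, $\E(AT)_-\ge e^{-C_2D^2}\E|F|$ for an absolute constant $C_2$.
\end{lem}

\begin{proof}
Normalize $\|T\|_*=1$, and put $\delta=\E|F|\ge\delta_0$.

\emph{Step 1: a coefficient of low order is large.} By Lemma~\ref{lem:smooth}, $|F|\le|F_D|+(16|\bs z|)^D$. This also holds for $|\bs z|>1/4$, since $|F|\le1$. By~\eqref{eq:moments}, the last term has expectation at most $\delta_0/2$, so $\E|F_D|\ge\delta/2$. Write $F_D$ in the variables $(s,t)$. It has at most $D^2$ monomials, and each monomial has absolute moment at most $D^{D/2}$. Hence one coefficient has absolute value at least
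\[
\delta/(2D^{2+D/2})\ge\delta e^{-2D^2}.
\]

\emph{Step 2: a polynomial dominates the remainder.} Let $P(s,t)$ be $F_{3D}$ written in the variables $(s,t)$. It contains the coefficient found in Step~1, at a monomial of degree less than $D$. Let $\Lambda=\lceil3C_1+14\rceil D$, and consider the points $(s,t)=(\pm e^x,\pm e^{x'})$ with $(x,x')\in\mathcal W=[-2\Lambda,-\Lambda]^2$. At these points, Lemma~\ref{lem:smooth} gives
\begin{equation}
|F-P|\le(256/q)^{3D/2}e^{-3\Lambda D}\le\delta e^{-3\Lambda D}.
\label{eq:rem}
\end{equation}

Divide $\mathcal W$ into unit squares. For a square with lower corner $(x_0,x_0')$, apply Lemma~\ref{lem:poly}(b) to the four polynomials $P(\pm e^{x_0}s,\pm e^{x_0'}t)$. Each of them has a coefficient of absolute value at least $\delta e^{-2D^2-2\Lambda D}$. Thus, on at least $3/4$ of $\mathcal W$, all four values satisfy
\begin{equation}
|P(\pm e^x,\pm e^{x'})|\ge\delta e^{-2D^2-2\Lambda D-3C_1D}\ge2\delta e^{-3\Lambda D}.
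\label{eq:large}
\end{equation}

\emph{Step 3: one of the four signs is wrong.} The exceptional set of Lemma~\ref{lem:poly}(a) has area at most $9\pi^2D^2/2\le\Lambda^2/4$. So on at least half of $\mathcal W$, inequality~\eqref{eq:large} holds and the four values of $P$ have a positive product. The four values of $A$ have product $-1$. Hence $AP<0$ at one of the four points, and there $AF\le-\delta e^{-3\Lambda D}$ by~\eqref{eq:rem} and~\eqref{eq:large}.

The Jacobian $e^{x+x'}$ is at least $e^{-4\Lambda}$ on $\mathcal W$, and the density of $(s,t)$ is bounded below on $[-1,1]^2$. These points therefore have probability at least $c\Lambda^2e^{-4\Lambda}\ge e^{-CD}$. Finally, $A$ is a function of $\bs z$, so Jensen's inequality gives $\E(AT)_-\ge\E(AF)_-$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\label{app:prop}

We may assume that $\bs u$ and $\bs v$ take finitely many values and that $T$ is nowhere zero. To see this, first replace $\bs u$ and $\bs v$ by zero where their norms are large. This raises either loss by at most the probability of the altered set. Then approximate them uniformly by maps with finitely many values, chosen so that no inner product vanishes. The hinge loss is Lipschitz, and $\limsup_j\P(AT_j\le0)\le\P(AT\le0)$ when $T_j\to T$ uniformly.

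Choose $c$ so small that $D\le q/256$, $q\ge384^2$ and $\delta_0\le1/(12K)$. Let $T'=\alpha T\beta$ be given by Lemma~\ref{lem:scale}, and let $F$ be its profile. Suppose that
\begin{equation}
\E(AT')_-\le\tfrac14\E|T'|.
\label{eq:quarter}
\end{equation}
Then
\[
\E|F|\ge\E[AT']=\E|T'|-2\E(AT')_-\ge\tfrac12\E|T'|\ge\delta_0\|T'\|_*,
\]
and Lemma~\ref{lem:corner} applies to $T'$.

\begin{itemize}
\item \textbf{Hinge loss.} Put $H=(1-AT)_+$ and $\varepsilon=\E H$. We may assume $\varepsilon\le1/20$. Since $AT\ge1-H$ and $0<\alpha\beta\le1$,
\begin{equation}
AT'\ge\alpha\beta-H.
\label{eq:pointwise}
\end{equation}
Thus $\E|T'|\ge1/4-\varepsilon\ge1/5$ and $\E(AT')_-\le\varepsilon$, which gives~\eqref{eq:quarter}.

Let $W$ be the profile of the kernel $\alpha(a)\beta(b)$. This kernel has trace norm at most $1$, and $\E W\ge1/4$. Lemma~\ref{lem:smooth} with $r=1$ gives $|W(\bs z)-W(\bs0)|\le16|\bs z|$, which is trivially true also for $|\bs z|>1/4$. Taking expectations gives $W(\bs0)\ge1/4-32/\sqrt q$. Hence $W\ge1/4-48/\sqrt q\ge1/8$ whenever $|s|,|t|\le1$.

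By~\eqref{eq:pointwise}, $\E[H\mid\bs z]\ge W-AF$. This is at least $1/8$ on the event in Lemma~\ref{lem:corner}. Therefore $\varepsilon\ge e^{-CD}/8$.

\item \textbf{Misclassification.} Put $\varepsilon=\P(AT\le0)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:scale},
\[
\E(AT')_-\le\sqrt\varepsilon\,\|T'\|_2\le6\sqrt{K\varepsilon}\,\E|T'|.
\]
If $6\sqrt{K\varepsilon}>1/4$, the claim holds. Otherwise~\eqref{eq:quarter} holds, and Lemma~\ref{lem:corner} gives $\E(AT')_-\ge\frac12e^{-C_2D^2}\E|T'|$. Hence $6\sqrt{K\varepsilon}\ge\frac12e^{-C_2D^2}$.
\end{itemize}
Enlarging $C$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{app:lower}

Since $p\ge1/c$, we may assume that $p$ is large in terms of $U$ and $\tau$. Put $q=\lfloor(p-U)/2\rfloor\ge p/3$.

\emph{Step 1: two links.} Write $g=(-1)^Q$, with $Q$ a multilinear polynomial over $\mathbb F_2$. By (C-1), $Q$ is not affine, so one of its mixed second differences is nonzero somewhere. That is, there are distinct pairs $e_1,e_2$ and signs $y_e^0$ for the other pairs, such that the restriction $\chi$ of $g$ to $(y_{e_1},y_{e_2})$ has four values with product $-1$.

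Write $e_i=\{u_i,v_i\}$ so that $I=\{u_1,u_2\}$ is disjoint from $\{v_1,v_2\}$. If the two pairs share a node, we take it to be $u_1=u_2$.

\emph{Step 2: a tuple depending on $(a,b)$.} For $e\ne e_1,e_2$, let $\zeta_e$ be independent and uniform on $(0,1)$. Let $n_u\le2$ be the number of the pairs $e_1,e_2$ that contain $u$. Define a symmetric $U\times U$ matrix with diagonal entries $1-n_u/4$, with entries $\tau/\sqrt p$ at $e_1$ and $e_2$, and with entries $(\tau+y_e^0\zeta_e)/\sqrt p$ at the other pairs. It is positive definite for large $p$. Let $\bs x_1^0,\dots,\bs x_U^0$ be the columns of its square root.

For $i=1,2$, put $\bs x_{u_i}^i=\bs a_i/2$ and $\bs x_{v_i}^i=\bs b_i/2$, and put $\bs x_u^i=\bs0\in\R^q$ for the other $u$. With an independent Haar orthogonal matrix $\bs O$, define
\[
\bs x_u=\bs O(\bs x_u^0,\bs x_u^1,\bs x_u^2)\in\mathcal X,
\]
adding a zero coordinate if $U+2q<p$. For this tuple,
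\[
\xi_{e_1}=\tfrac14\sqrt{p/q}\;s,\qquad\xi_{e_2}=\tfrac14\sqrt{p/q}\;t,\qquad\xi_e=y_e^0\zeta_e\quad(e\ne e_1,e_2).
\]
Thus $y=A(a,b)$. Given $\bs O$ and $(\zeta_e)$, the vectors indexed by $I$ depend only on $a$, and the others only on $b$. So any affine function of $h(\bs X)$ is a kernel of rank at most $K+1$.

\emph{Step 3: comparison of distributions.} Let $\P'$ be the law of the tuple in Step~2. We claim that $\P'\le C\,\P$. Both laws are invariant under orthogonal maps, so they have the same conditional law given the Gram matrix $\bs G$. It suffices to compare the densities of $(\xi_e)_{e\in\mathcal E}$.

Under $\P$, the density is proportional to $(\det\bs G)^{(p-U-1)/2}$ on the positive definite matrices with unit diagonal~\cite[Section~5.1]{Mu}. Fischer's inequality gives $\det\bs G\le1-G_e^2$ for each $e$. The normalizing integral is therefore at most $\int\exp(-\max_e(\xi_e+\tau)^2/4)\,d\bs\xi\le C$.

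On the support of $\P'$, we have $\|\bs G-\bs I\|_{\op}\le\sqrt2/4+O(p^{-1/2})\le1/2$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\operatorname{tr}(\bs G-\bs I)=0$, we get $\log\det\bs G\ge-2\sum_eG_e^2$. So on this support the density under $\P$ is at least
\[
c\exp\Big(-\sum_e(\xi_e+\tau)^2\Big).
\]
Since $q\ge p/3$, the density under $\P'$ is at most $C\exp(-\frac43(\xi_{e_1}^2+\xi_{e_2}^2))$, and it vanishes unless $|\xi_e|\le1$ for the other $e$. The claim follows from $(\xi+\tau)^2\le\frac43\xi^2+4\tau^2$.

\emph{Step 4: conclusion.} Decrease $c$ so that Proposition~\ref{prop} applies to rank $K+1$. Apply it given $\bs O$ and $(\zeta_e)$, and then use Step~3. For every affine function $\tilde h$ of $h$, we obtain
\[
\E(1-y\tilde h)_+\ge e^{-CD},\qquad\P(y\tilde h\le0)\ge K^{-1}e^{-CD^2}.
\]
The first inequality and~\eqref{eq:hinge} prove (i). The second, with $\tilde h=h-z$, proves (ii) whenever $\P(h=z)=0$. Any other $z$ is a decreasing limit of such values. \qed

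\subsection{Proof of Theorem~\ref{theo:upper}}
\label{app:upper}

Let $V$ be the space of polynomials of degree at most $d$ on $\R^p$. By polarization, the tensors $f^{\otimes U}$ with $f\in V$ span the symmetric part of $V^{\otimes U}$. Hence a symmetric polynomial of degree at most $d$ in each $\bs x_u$ has the form~\eqref{eq:model} with $K\le\binom{p+d}d^U$.

For a parity, take $h=\pm\lambda\prod_{e\in\mathcal E'}\xi_e$, so that $d\le U-1$, and let $\lambda\to\infty$.

For a general rule, fix an even $k$ with $(1+3^{-k})^M\le3/2$. Given a positive integer $m$, put
\[
J=6mM,\qquad B=kJ,\qquad S=BmM,\qquad L=2(\sqrt{8S}+|\tau|),\qquad t_e=\xi_e/L.
\]
Here $B$ and $L$ are $O(m)$. By~\eqref{eq:moments} with $p$ in place of $q$, we have $\E|t_e|^{8S}\le2^{-8S}$. Define
\[
Q(t)=t^B\prod_{j=1}^J(t+2^{-j})^k,\qquad h=2^{3S}\sum_{\bs y\in\{\pm1\}^{\mathcal E}}g(\bs y)\prod_eQ(y_et_e).
\]
The score $h$ is symmetric, and its degree in each $\bs x_u$ is at most $2B(U-1)$.

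For $t\ge0$, we have $t^{2B}\le Q(t)\le t^B(1+t)^B$ and $0\le Q(-t)\le Q(t)$. If $2^{-J}\le t\le1$, then some $j$ satisfies $2^{-j}\le t\le2^{1-j}$, and hence $Q(-t)\le3^{-k}Q(t)$. Put $Z=\max_e|t_e|$. There are three cases.

\begin{itemize}
\item Suppose that all $|t_e|$ lie in $[2^{-J},1]$. The term with $y_e=\sgn t_e$ for all $e$ is then, in absolute value, at least twice the sum of the absolute values of the others. So $yh\ge2^{3S-1}\prod_e|t_e|^{2B}>0$. On the smaller event $\mathcal G$ that all $|t_e|$ lie in $[2^{-m},1]$, this gives $yh\ge2^{S-1}\ge m$.
\item If $Z\le1$ and some $|t_e|<2^{-J}$, then $|h|\le2^{3S+M+BM-JB}\le2^{-S}$.
\item If $Z>1$, then $|h|\le2^{3S+M+BM}Z^{2BM}\le2^{5S}Z^{8S}$. The last expression has expectation at most $M2^{-3S}$.
\end{itemize}

The density of $\xi_e$ is bounded, so $\P(\mathcal G^c)\le M(CL2^{-m}+2^{-8S})$. Since $\log(1+e^{-x})\le\min\{e^{-x},1+x_-\}$,
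\[
R(h)\le e^{-m}+\P(\mathcal G^c)+\E(yh)_-\le Cm2^{-m}.
\]
Taking $m$ to be a large constant multiple of $D$ proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{theo:finite} and Corollary~\ref{cor:upp}}
\label{app:finite}

Let $D\le q/256$, and put $B=1+e^{C_2D^2}$.

\emph{Step 1: a reweighted sign kernel.} Let $T$ be a square-integrable kernel of finite rank, with profile $F$. Either $\E|F|\le\delta_0\|T\|_*$, or Lemma~\ref{lem:corner} applies. In both cases,
\[
\E[AT]\le\E|F|\le\delta_0\|T\|_*+(B-1)\E(AT)_-.
\]
Let $\omega$ range over the measurable functions $\Omega\times\Omega\to[1,B]$. The inequality above says that $\min_\omega\E[\omega AT]\le\delta_0\|T\|_*$. These functions form a weakly compact convex subset of $L^2$, and the finite-rank kernels with $\|T\|_*\le1$ form a convex set. By the minimax theorem~\cite{Si}, a single $\omega$ works for all $T$. Then $\Psi=\omega A$ satisfies $\|\Psi\|_{\op}\le\delta_0$.

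\emph{Step 2: sampling.} We have $\|\Psi\|_{\op}^2=\|\E_a[\Psi(a,\cdot)\otimes\Psi(a,\cdot)]\|_{\op}$, and each operator inside the expectation has Hilbert--Schmidt norm at most $B^2$. Replace the law of $a$ by the empirical law of $m$ independent draws. This changes the averaged operator by at most $B^2/\sqrt m$ in expected Hilbert--Schmidt norm. Now do the same for $b$. We obtain $m$ rows and $m$ columns, with all $z_i\ne0$, for which
\[
\|\Psi\|_{\op}^2\le\delta_0^2+2B^2/\sqrt m
\]
under the empirical laws.

Suppose that $T$ has rank $K$ and $AT>0$ on this sample. Let $T'$ be given by Lemma~\ref{lem:scale}. Under the empirical laws,
\[
\E|T'|\le\E[\Psi T']\le\|\Psi\|_{\op}\|T'\|_*\le6K\|\Psi\|_{\op}\,\E|T'|.
\]
Hence $1/(6K)\le\delta_0+\sqrt2Bm^{-1/4}$, which gives
\begin{equation}
K\ge\min\Big\{\frac1{48}\Big(\frac q{256D}\Big)^{D/2},\ \frac{m^{1/4}}{17B}\Big\}.
\label{eq:signrank}
\end{equation}

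\emph{Step 3: the theorem.} Take $q$ and $\chi$ as in Appendix~\ref{app:lower}, and $m=\lfloor n/U\rfloor$. Apply the construction of Step~2 there to the sampled rows and columns, with $\bs O=\bs I$ and $\zeta_e=1/2$. This uses at most $Um$ data vectors, and the $U$ vectors within each tuple are distinct. Add arbitrary vectors to reach $n$ nodes. A score with $yh>0$ restricts to a kernel with $AT>0$, so~\eqref{eq:signrank} applies. For small $c$, the two terms in~\eqref{eq:signrank} are at least $(cp/D)^{D/2}$ and $n^{1/5}$, respectively.

\emph{Step 4: the corollary.} Let $\chi$ be the conjunction, and take $m=2^N$, $q=2^k$ and $D=\lfloor c\sqrt N\rfloor$ with $c$ small. The matrices $\sgn z_1$ and $\sgn z_2$ have sign-rank at most $q$. Since $q\ge N$, we have $q/(256D)\ge\sqrt q$. The first term of~\eqref{eq:signrank} is then $2^{\Omega(k\sqrt N)}$, and the second is at least $2^{N/5}\ge2^{k\sqrt N/5}$. With $k=\lceil\log_2N\rceil$, the characterization in~\cite{PS} shows that both matrices have cost $O(\log N)$, while their conjunction has cost $\Omega(\sqrt N\log N)$. \qed

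\end{document}
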